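# Limits on the Efficiency of Signed-Rank Symmetry Tests around an Unknown Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all symmetry tests that use only the signs and absolute ranks of the residuals from an $\alpha$-trimmed mean, with critical values valid for every continuous symmetric distribution. For the median ($\alpha=1/2$) we find the best exact Bahadur slope against every continuous alternative with a unique median, and a statistic that attains it. This slope is zero precisely when the alternative is skewed to one side. For $\alpha<1/2$ and alternatives with a bounded density (and a finite mean if $\alpha=0$), we give upper and lower bounds that vanish together. We also show, for odd sample sizes, that a two-sided median-centered signed-rank test has trivial power against regular local alternatives if it is asymptotically distribution-free over the smooth symmetric log-concave densities.

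**keywords:** aligned signed ranks; $\alpha$-trimmed mean; Bahadur efficiency; distribution-freeness

## 1 Introduction

Signs and absolute ranks about a known center of symmetry are distribution-free. When the center is unknown, it is customary to compute them from residuals. The resulting *aligned* statistics include the modified sign and Wilcoxon statistics of [1, 4, 9], whose null distributions depend on the underlying density. Known remedies use more than the signed ranks: the bootstrap [2], sample spacings [8], or estimates of nuisance parameters [10].

Milošević and Obradović [12] aligned several classical and characterization-based statistics at an $\alpha$-trimmed mean, and compared their local approximate Bahadur slopes. They observed that some limiting variances change little between null distributions, which might make the bootstrap unnecessary. They also recommended supremum-type tests with $\alpha$ near $1/2$ as a safe choice.

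Our goal is to find how much can be achieved by *any* aligned signed-rank statistic whose critical values are not fitted to the null density. The results are as follows.

- For the median, we determine the best exact slope against every continuous alternative with a unique median (Theorems 3.1 and 3.4). It is zero for every distribution skewed to one side, including all the alternatives compared in [12].
- For $\alpha<1/2$ and bounded densities (with a finite mean if $\alpha=0$), we bound the best slope from both sides and find exactly when it is zero (Theorem 3.5, Corollary 4.1).
- For the median and odd sample sizes, the approximate distribution-freeness seen in [12] cannot be made asymptotically exact without the loss of all two-sided local power (Theorem 4.3).

We know of no earlier bounds for this whole class of statistics. Optimal slopes for general composite hypotheses are characterized in [13], but for tests that see a whole i.i.d. sample. Some of our tools are classical. Monotonicity of signed ranks in the center underlies the conservative procedures of [6, 14]. Our statistic is related to the known-center likelihood ratio statistics of [7]. The least favorable distributions come from the standard step-by-step solution of Abel's functional equation [11].

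Let $\mathcal S$ be the set of continuous distributions symmetric about some point. If large values of $V_n$ are significant, its attained level is
$$L_n=\sup_{F\in\mathcal S}P_F\{V_n\ge x\}\Big|_{x=V_n}.$$
Following Bahadur [3], we say that the exact slope of $V_n$ at an alternative $G$ is *at least* $c$ if $P_G\{-2n^{-1}\log L_n<c-\eta\}\to0$ for every $\eta>0$. It is *at most* $c$ if $P_G\{-2n^{-1}\log L_n>c+\eta\}\to0$ for every $\eta>0$.

## 2 Test statistics

Let $X_1,\dots,X_n$ be an i.i.d. sample from a continuous distribution $G$. Put $k=\lfloor\alpha n\rfloor$ for $0\le\alpha<1/2$, and $k=\lfloor(n-1)/2\rfloor$ for $\alpha=1/2$. Let $\hat\mu=\hat\mu(\alpha)$ be the average of the order statistics $X_{(k+1)},\dots,X_{(n-k)}$.

Throughout, an alternative $G$ is assumed to have a finite mean if $\alpha=0$, and a unique median if $\alpha=1/2$. Then $\hat\mu$ converges in probability to
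$$\mu(\alpha)=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}G^{-1}(u)\,du,$$
where $\mu(1/2)$ is the median.

**Definition 2.1.** The *word* of a sample about $b$ is the sequence $s_1,\dots,s_n$ of the signs of $X_i-b$, listed in decreasing order of $|X_i-b|$. It is constant in $b$ between consecutive averages $(X_i+X_j)/2$, $i\le j$. The *aligned word* is the word about the points immediately to the right of $\hat\mu$. An *aligned statistic* is any function of the aligned word.

The tie convention matters only for the median, where it fixes the last one or two letters. The statistics S, W, KS, BH, NA and MO of [12] are all aligned statistics.

**Definition 2.2.** A *path* is a 1-Lipschitz function on $[0,1]$ that vanishes at $0$. The path of a word is the linear interpolation of the points $(j/n,(s_1+\dots+s_j)/n)$, $0\le j\le n$. The path $v_{G,b}$ of a continuous distribution $G$ about $b$ is defined by
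$$v_{G,b}\big(p(t)+q(t)\big)=p(t)-q(t),\qquad t\ge0,$$
where $p(t)=P\{X>b+t\}$ and $q(t)=P\{X<b-t\}$.

Let $\sigma=\operatorname{sgn}(X-b)$, $U=(p+q)(|X-b|)$ and $v=v_{G,b}$. The pair $(\sigma,U)$ has density $(1+\sigma v'(u))/2$ on $\{\pm1\}\times(0,1)$, and the word about $b$ lists the signs in increasing order of $U$. We write $P_v$ for the law of a sample of such pairs.

If $G$ and $b$ are perturbed slightly (the former in the uniform norm), then $p$ and $q$ change uniformly little. Since paths are Lipschitz, so does $v_{G,b}$. The same argument and the Glivenko–Cantelli theorem show that the path $v_n$ of the aligned word satisfies
$$\|v_n-v_{G,\mu(\alpha)}\|_\infty\to0\quad\text{in probability}.\tag{1}$$

We call $G$ *skewed to one side* if its path about the median does not change sign. This is the familiar notion of skewness from [5, 16], and it includes symmetry as a boundary case.

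Let $H(x)=-x\log x-(1-x)\log(1-x)$ and $\Lambda(z)=\log2-H((1+z)/2)$. For paths $y,v$ and $u_0\in[0,1]$, put
$$\mathcal E(y)=\int_0^1\Lambda(y'(u))\,du,\qquad J_+(v,u_0)=\inf\{\mathcal E(y):\ y\text{ a path},\ y\ge v,\ y(u_0)=v(u_0)\},$$
$$J(v,u_0)=\min\{J_+(v,u_0),J_+(-v,u_0)\},\qquad I_+(v)=J_+(v,0),\qquad I(v)=J(v,0).$$
The test statistic we propose is
$$T_n=I(v_n).$$
It is large only if the aligned path goes far from zero in both directions.

**Lemma 2.3.**

(a) $I(v)\ge\frac12\min\{\max v,\max(-v)\}^2$.

(b) If $v$ does not change sign and $v(u_0)=0$, then $J(v,u_0)=0$.

(c) If $\|v-\tilde v\|_\infty\le\delta\le1/4$ and $|u_0-\tilde u_0|\le\delta$, then $|J_+(v,u_0)-J_+(\tilde v,\tilde u_0)|\le3H(2\delta)$.

**Proof.** Part (a) follows from $\Lambda(z)\ge z^2/2$ and the Cauchy–Schwarz inequality. For (b), take $y=0$.

For (c), let $y$ be admissible for $(v,u_0)$. Then
$$\tilde y(u)=\min\{y(u)+\delta,\ u,\ \tilde v(\tilde u_0)+|u-\tilde u_0|\}$$
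is admissible for $(\tilde v,\tilde u_0)$. We have $y(\tilde u_0)+\delta-\tilde v(\tilde u_0)\le4\delta$. Hence the set where $\tilde y\ne y+\delta$ is covered by three intervals $A$, on each of which $\int_A(1-y')\le4\delta$ or $\int_A(1+y')\le4\delta$. Also,
$$\Lambda(\tilde y')-\Lambda(y')\le\log 2-\Lambda(y')=H((1\pm y')/2).$$
By Jensen's inequality, each interval adds at most $H(2\delta)$ to $\mathcal E$. $\square$

## 3 Bahadur exact slopes

We begin with what can be attained.

**Theorem 3.1.** There is a numerical sequence $\delta_n\to0$ such that, whatever estimator of the center is used,
$$\sup_{F\in\mathcal S}P_F\{T_n\ge x\}\le e^{-n(x-\delta_n)}\quad\text{for all }x.$$
For every $\alpha\in[0,1/2]$, the exact slope of $T_n$ at $G$ is at least $2I(v_{G,\mu(\alpha)})$.

**Proof.** For $1\le r\le j\le n$, at least $r$ of the first $j$ letters of the word about $b$ are positive if and only if $X_{(n-r+1)}+X_{(j-r+1)}>2b$. Thus the path of the word is pointwise nonincreasing in $b$.

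Under $F\in\mathcal S$, let $y_n$ be the path of the word about the true center. Its letters are independent fair signs. By monotonicity, either $v_n\le y_n$ or $v_n\ge y_n$, so
$$T_n\le\max\{I_+(y_n),I_+(-y_n)\}.\tag{2}$$

Cut this word into at most $\ell=\lceil\sqrt n\rceil$ blocks of length at most $\ell$. Let $\bar y$ interpolate $y_n$ linearly between the ends of the blocks. For $n\ge20$, Lemma 2.3(c) bounds the right side of (2) by $\mathcal E(\bar y)+3H(2\ell/n)$.

The path $\bar y$ has at most $(\ell+1)^\ell$ possible values. Since $\binom ma2^{-m}\le e^{-m\Lambda(2a/m-1)}$, each value has probability at most $e^{-n\mathcal E(\bar y)}$. This proves the inequality with
$$\delta_n=3H(2\ell/n)+n^{-1}\ell\log(\ell+1).$$
For $n<20$ take $\delta_n=\log2$. The statement about the slope follows from (1) and Lemma 2.3(c). $\square$

The upper bounds rest on the next lemma. It shows that the paths of one distribution about two different points can be prescribed almost freely, provided they are ordered.

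**Lemma 3.2.** Let $v\le y$ be paths and $0<\varepsilon<1/4$. There is a distribution $Q$, supported in $[-K,K]$ and with density at most $K$, where $K\ge1$ depends only on $\varepsilon$, such that
$$v_{Q,0}=(1-2\varepsilon)v,\qquad \mathcal E(v_{Q,-1/2})\le\mathcal E(y)+H(\varepsilon).$$
If $y(1)=v(1)$, then also $Q((-1,0))\le\varepsilon$.

**Proof.** Put $\tilde v=(1-2\varepsilon)v$ and $z(u)=\min\{u,(1-2\varepsilon)y(u)+\varepsilon^2\}$. Then $z\ge\tilde v$. The computation in Lemma 2.3(c) gives $\mathcal E(z)\le\mathcal E(y)+H(\varepsilon)$.

Consider the curves
$$\Big(\frac{u+\tilde v(u)}2,\frac{u-\tilde v(u)}2\Big)\quad\text{and}\quad\Big(\frac{u+z(u)}2,\frac{u-z(u)}2\Big),\qquad 0\le u\le1.$$
The first is the graph of an increasing bijection $\varphi:[0,p_0]\to[0,q_0]$ with slopes in $[\varepsilon,1/\varepsilon]$, where $p_0+q_0=1$. The abscissa of the second grows at rate at least $\varepsilon$. So the second curve is the graph of a nondecreasing $\varepsilon^{-1}$-Lipschitz function $\chi$, whose domain contains $[0,p_0]$.

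If $\chi(p)>0$, then $z(u)\ge\tilde v(u)+\varepsilon^2$ at the corresponding $u$. The point of the first curve with the same $u$ therefore has abscissa at most $p-\varepsilon^2/2$ and ordinate above $\chi(p)$. Hence $\tau=\varphi^{-1}\circ\chi$ is well defined on $[0,p_0]$, nondecreasing and $\varepsilon^{-2}$-Lipschitz, and
$$\tau(p)\le\max\{p-\varepsilon^2/2,\,0\}.$$

Define a function $R$ on $[0,\infty)$ by
$$\varphi(R(t))=(1-t)q_0+t\chi(p_0)\quad(0\le t\le1),\qquad R(t+1)=\tau(R(t))\quad(t\ge0).$$
The two rules agree at the point $1$. The function $R$ is nonincreasing and vanishes beyond $1+2\varepsilon^{-2}$. Its Lipschitz constant is bounded in terms of $\varepsilon$ alone. Define $Q$ by
$$Q((t,\infty))=R(t),\qquad Q((-\infty,-t))=\varphi(R(t)),\qquad t\ge0.$$
Its path about $0$ is $\tilde v$.

At distance $t+1/2$ from $-1/2$, the right tail of $Q$ is $R(t)$ and the left tail is $\varphi(R(t+1))=\chi(R(t))$. Thus $v_{Q,-1/2}=z$ on $[0,u^*]$, where $u^*=p_0+\chi(p_0)$. Beyond $u^*$ this path is constant, because $Q$ is uniform on $(-1,0)$. Therefore $\mathcal E(v_{Q,-1/2})\le\mathcal E(z)$.

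If $y(1)=v(1)$, the abscissa of the second curve grows by at most $\varepsilon^2/2$ on $[u^*,1]$. Hence $Q((-1,0))=1-u^*\le\varepsilon/2$. $\square$

**Lemma 3.3.** Let $0<\varepsilon<1/4$.

(a) For every path $v$ and every event $A$ concerning $n$ pairs, $P_v(A)\le e^{2\varepsilon n}P_{(1-2\varepsilon)v}(A)$.

(b) Let $Q$ be continuous, let $F$ be the average of $Q$ and its mirror image about a point $c$, and let $\kappa=\mathcal E(v_{Q,c})$. For every Borel set $B\subset\mathbb R^n$,
$$Q^n(B)\le e^{n(\kappa+4\sqrt\varepsilon)}F^n(B)+e^{-4\varepsilon n}.$$

**Proof.** Part (a) follows from $1+(1-2\varepsilon)\sigma v'\ge(1-\varepsilon)(1+\sigma v')$.

For (b), use the pair $(\sigma,U)$ about $c$. Then $r=dQ/dF=1+\sigma v_{Q,c}'(U)\le2$. We have $E_Q\log r=\kappa$ and $E_Q\log^2r=E_F(r\log^2r)\le1$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$E_Qr^\lambda\le e^{\lambda\kappa+\lambda^2},\qquad 0\le\lambda\le1.$$
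Take $\lambda=2\sqrt\varepsilon$. By Markov's inequality, $\sum\log r(X_i)$ exceeds $n(\kappa+4\sqrt\varepsilon)$ with $Q^n$-probability at most $e^{-4\varepsilon n}$. Splitting $B$ according to this event completes the proof. $\square$

The next two proofs share some conventions. For a set $C$ of aligned words, write
$$\operatorname{size}(C)=\sup_{F\in\mathcal S}P_F(C).$$
The set $\{L_n\le x\}$ has size at most $x$. So, to show that every aligned statistic has slope at most $2c$, it suffices to prove that
$$\operatorname{size}(C_n)\le e^{-n(c+\eta)}\text{ for some fixed }\eta>0\quad\Longrightarrow\quad P_G(C_n)\to0.\tag{3}$$

For $F\in\mathcal S$ and an interval $\Delta$, let $F_\Delta\in\mathcal S$ be the mixture of $F$, the uniform law on $\Delta$, and the mirror image of that law about the center of $F$, with weights $1-2/n$, $1/n$, $1/n$. For large $n$, there is probability at least $n^{-3}$ that one or two specified observations come from the second component and all the others from $F$.

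Finally, $\rho$ denotes quantities that depend only on $\varepsilon$ and tend to zero with it.

**Theorem 3.4.** Let $\alpha=1/2$, let $G$ be continuous with a unique median, and let $v=v_{G,\mu(1/2)}$. Every aligned statistic has exact slope at most $2I(v)$ at $G$. Hence $T_n$ has exact slope $2I(v)$, and it is optimal in this class at every such $G$.

**Proof.** We verify (3) with $c=I(v)$. Almost surely, the aligned word consists of a balanced word of length $2k$, followed by fixed letters from the one or two middle observations. Discard from $C_n$ all words not of this form, and let $C'$ be the set of initial parts of the remaining words.

Condition on the middle observations. The $k$ lower and the $k$ upper observations are then independent samples from $G$ restricted to two half-lines. Let $G_*$ be the equal mixture of these two laws, and let $v_*=v_{G_*,\hat\mu}$. A sample of size $2k$ from $G_*$ is balanced with probability at least $1/n$. Therefore
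$$P_G(C_n\mid\text{middle observations})\le nP_{v_*}(C').\tag{4}$$

Since $v_*\to v$ uniformly in probability, we may restrict attention to the event $I(v_*)\le I(v)+\varepsilon$. Suppose first that $I(v_*)=I_+(v_*)$. Choose a path $y\ge v_*$ with $\mathcal E(y)\le I(v)+2\varepsilon$. Apply Lemma 3.2, and then both parts of Lemma 3.3. We obtain $F\in\mathcal S$ such that
$$P_{v_*}(C')\le e^{n(I(v)+\rho)}\,\omega+e^{-4\varepsilon k},\tag{5}$$
where $\omega$ is the probability that the word about $0$ of $2k$ observations from $F$ lies in $C'$. If instead $I(v_*)=I_+(-v_*)$, apply Lemma 3.2 to $-v_*$ and reflect the resulting law about $0$. This again gives (5).

Take $2k$ observations whose word about $0$ lies in $C'$, and add $n-2k$ observations from $\Delta=(-\delta,\delta)$. For small $\delta$, the added observations are the middle ones and $|\hat\mu|<\delta$, so the aligned word lies in $C_n$. Using $F_\Delta$ and letting $\delta\to0$, we get $\operatorname{size}(C_n)\ge n^{-3}\omega$.

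By (5), the right side of (4) is thus at most
$$n^4e^{-n(\eta-\rho)}+ne^{-4\varepsilon k}.$$
This tends to zero when $\varepsilon$ is small enough. The last assertion follows from Theorem 3.1. $\square$

For $\alpha<1/2$ the signs alone do not locate $\hat\mu$. We shall control it by means of two observations placed in a wide gap.

**Theorem 3.5.** Let $0\le\alpha<1/2$, and let $G$ have a bounded density, with a finite mean if $\alpha=0$. Put $v=v_{G,\mu(\alpha)}$ and
$$\bar J_\alpha=\max\{J(v,u):\ 2\alpha\le u\le1,\ v(u)=0\}.$$
Every aligned statistic has exact slope at most $2\bar J_\alpha$ at $G$.

**Proof.** Suppose that $P_G(C_n)\ge\beta>0$ along a subsequence. By (3), it suffices to show that, for every $\varepsilon$, we have $\operatorname{size}(C_n)\ge e^{-n(\bar J_\alpha+\rho)}$ for all large $n$ in this subsequence.

*Step 1: a crossing of zero.* For $n-2k\ge3$, the absolute residuals are almost surely $t_1>\dots>t_n>t_{n+1}=0$. Let $r_j$ and $l_j$ count the positive and the negative letters among the first $j$, and put
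$$D_j=(r_j-k)_+-(l_j-k)_+.$$
The untrimmed residuals sum to zero, which means that $\sum_j(t_j-t_{j+1})D_j=0$. Since $D$ is not identically zero, it takes both signs.

Let $j+1$ be the first index at which $D$ has the sign opposite to its first nonzero value. Then $D_j=0$ and $\max(r_j,l_j)>k$. Consequently $r_j=l_j>k$, $D_{j-1}=-s_j$ and $D_{j+1}=s_{j+1}$. Thus
$$r_j=l_j>k,\qquad s_j=s_{j+1}=:\sigma.\tag{6}$$

*Step 2: fixing the center and the crossing.* The density is bounded, so with probability tending to one any two of the averages $(X_i+X_l)/2$, $i\le l$, differ by more than $n^{-5}$. On this event there is a point $b\in n^{-5}\mathbb Z$, within $n^{-5}$ of $\hat\mu$, about which the word is the aligned word.

There is also a number $t\in n^{-5}\mathbb Z$ that separates the $j$th and $(j+1)$th largest distances from $b$, because the two observations concerned lie on the same side of $b$. They are untrimmed. Hence $t\le n$ with probability tending to one; for $\alpha=0$ this uses the finite mean.

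Put $u_0=P_G\{|X-b|>t\}$, with $b$ and $t$ held fixed. By the Glivenko–Cantelli theorem, $u_0-j/n\to0$ in probability. Moreover, $v_n(j/n)=0$ and $j>2k$. By (1), the set in the definition of $\bar J_\alpha$ is therefore nonempty, and the distance of $u_0$ from it tends to zero in probability. By Lemma 2.3(c), with probability tending to one,
$$J(v_{G,b},u_0)\le\bar J_\alpha+\varepsilon.\tag{7}$$

For large $n$ there are at most $n^{15}$ relevant choices of $b,t,j,\sigma$ and the labels of the two observations. We can therefore fix one choice, satisfying (7) and $0<u_0<1$, for which
$$P_{v_{G,b}}(A)\ge\tfrac12\beta n^{-15}.$$
Here $A$ is the following event concerning $n-2$ pairs: exactly $j-1$ of them have $U<u_0$, and inserting $\sigma,\sigma$ after letter $j-1$ of their word gives a word of $C_n$ that satisfies (6).

*Step 3: a symmetric law.* As in the previous proof, by reflection we may suppose that there is a path $y\ge v_{G,b}$ with $y(u_0)=v_{G,b}(u_0)$ and $\mathcal E(y)\le\bar J_\alpha+2\varepsilon$.

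Cut both paths at $u_0$, and translate and rescale the pieces to paths on $[0,1]$. Lemma 3.2 gives laws $Q_1$ and $Q_2$ for the first and second pieces, with $Q_1((-1,0))\le\varepsilon$. Put $M=10Kn$. Let $Q_1'$ be the image of $Q_1$ under $x\mapsto x+2M\operatorname{sgn}x$, and let
$$Q=u_0Q_1'+(1-u_0)Q_2.$$
Then $v_{Q,0}=(1-2\varepsilon)v_{G,b}$. The shift changes the path of $Q_1$ about $-1/2$ only on its final segment, which has length $Q_1((-1,0))$. Since $\Lambda<1$,
$$\mathcal E(v_{Q,-1/2})\le\mathcal E(y)+H(\varepsilon)+\varepsilon\le\bar J_\alpha+\rho.$$

Let $F$ be the average of $Q$ and its mirror image about $-1/2$, and let $\delta=e^{-3\varepsilon n}$. Let $B$ be the set of samples $x_1,\dots,x_{n-2}$ from the support of $Q$ such that:

- exactly $j-1$ points satisfy $|x_i|>M$;
- the word about $0$ is as required in $A$;
- any two of the numbers $0,|x_1|,\dots,|x_{n-2}|$ differ by more than $\delta$.

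By Lemma 3.3(a) and the bound on the density,
$$Q^{n-2}(B)\ge\tfrac12\beta n^{-15}e^{-2\varepsilon n}-4Kn^2\delta.$$
Lemma 3.3(b) now gives $F^{n-2}(B)\ge e^{-n(\bar J_\alpha+\rho)}$ for large $n$.

*Step 4: placing the trimmed mean.* By (6), the $j-1$ outer points of a sample in $B$ include at least $k$ of each sign, and their signs sum to $-\sigma$. After removal of the $k$ largest and the $k$ smallest points, the sum of the sample is therefore $-2\sigma M+W$, with $|W|\le Kn$.

Fix $w\in\delta\mathbb Z$ such that the part of $B$ on which $|W-w|\le\delta/2$ carries at least the fraction $\delta/(3Kn)$ of $F^{n-2}(B)$. To a sample in this part, add two points from the interval $\Delta$ with center $\sigma M-w/2$ and length $\delta/2$.

The new points have sign $\sigma$, and their absolute values lie between those of the inner and the outer points. The untrimmed points of the enlarged sample have a sum of absolute value at most $\delta$, so $|\hat\mu|\le\delta/3$. A shift of this size changes neither the signs of the old points nor the order of their absolute values. Hence the aligned word lies in $C_n$, and
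$$\operatorname{size}(C_n)\ge P_{F_\Delta}(C_n)\ge n^{-3}\,\frac{\delta}{3Kn}\,F^{n-2}(B)\ge e^{-n(\bar J_\alpha+\rho)}.\qquad\square$$

The null laws in both proofs have densities, and for fixed $n$ they can be approximated in total variation by smooth positive symmetric densities. Thus Theorems 3.4 and 3.5 remain true if $\mathcal S$ is reduced to such densities.

## 4 Comparison of the Tests

The bounds of the previous section show exactly when an attained level can decrease exponentially.

**Corollary 4.1.** Let $G$ satisfy the assumptions of Theorem 3.4 or 3.5, according to the value of $\alpha$.

(a) If $v_{G,\mu(\alpha)}$ changes sign, the slope of $T_n$ is at least a positive constant. Otherwise every aligned statistic has slope zero.

(b) For $\alpha=0$ the first case holds for every asymmetric $G$. For each $\alpha>0$ there is an asymmetric $G$ for which the second case holds.

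(c) If $G$ has a bounded density and a unique median, and is skewed to one side, then $\bar J_\alpha\to0$ as $\alpha\uparrow1/2$.

**Proof.** Part (a) follows from Lemma 2.3(a), (b) and Theorems 3.1, 3.4 and 3.5.

For (b), the tails about the mean satisfy $\int_0^\infty(p-q)\,dt=0$. So $p-q$ changes sign unless it vanishes identically. For $\alpha>0$, take a normal law and stretch, by a factor of two, its tail beyond the upper $\alpha/2$ quantile. The trimmed mean is unchanged, and $p\ge q$.

For (c), the path about $\mu(\alpha)$ converges to $v=v_{G,\mu(1/2)}$, and $v(1)=0$. By Lemma 2.3(b) and (c), $\bar J_\alpha\to J(v,1)=0$. $\square$

### 4.1 Null and Alternative Hypotheses

In [12], the null density $f$ is normal, logistic or Cauchy, and there are two types of alternatives:

- the Fernández–Steel density, proportional to $f(x/(1+\theta))$ for $x<0$ and to $f((1+\theta)x)$ for $x\ge0$, with $\theta>0$;
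- the contamination density $(1-\theta)f(x)+\theta f(x-1)$, with $0<\theta<1/2$.

For a positive continuous density $f$ symmetric about $0$, with distribution function $F$, define $w$ on $(0,1]$ by
$$w\big(2(1-F(x))\big)=f(x)/f(0),\qquad x\ge0.\tag{8}$$

**Theorem 4.2.** All six families are skewed to one side, for every $\theta$ in these ranges. Thus every median-centered aligned statistic has exact slope zero against each of them, and the best slope tends to zero as $\alpha\uparrow1/2$.

**Proof.** Consider first the Fernández–Steel density $g$, and let $\beta>1/2$ be its mass on the negative half-line. For $u<1/2$,
$$g(G^{-1}(u))=g(0)\,w(u/\beta).$$
On the other hand, $g(G^{-1}(1-u))$ equals $g(0)w(u/(1-\beta))$ if $u\le1-\beta$, and $g(0)w((1-u)/\beta)$ otherwise. Since $w$ is increasing, this is larger in both cases. Hence $G^{-1}(u)+G^{-1}(1-u)$ increases on $(0,1/2)$ and stays below twice the median. This gives $p\le q$.

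For the contamination density, the median $m$ lies in $(0,1/2)$. Put $m'=1-m$ and $d_a(t)=f(t-a)-f(t+a)$. The tails about $m$ satisfy
$$(p-q)'=(1-\theta)d_m-\theta d_{m'}.$$
The function $p-q$ vanishes at $0$ and at $\infty$. So it suffices to show that its derivative changes sign only once on $(0,\infty)$.

In the normal case, $d_{m'}/d_m$ is proportional to $\sinh(m't)/\sinh(mt)$. In the logistic case it is proportional to $(\cosh t+\cosh m)^2/(\cosh t+\cosh m')^2$. Both functions are increasing.

In the Cauchy case, the derivative has the sign of
$$(1-\theta)m\,A_{m'}-\theta m'A_m,\qquad A_a=t^4+2(1-a^2)t^2+(1+a^2)^2,$$
which is a quadratic polynomial in $t^2$. The median satisfies $(1-\theta)\arctan m=\theta\arctan m'$. Since $x/\arctan x$ increases, the leading coefficient is negative. Since $x/((1+x^2)^2\arctan x)$ decreases, the constant term is positive. So there is exactly one positive root.

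The remaining assertions follow from Corollary 4.1. $\square$

### 4.2 Asymptotic distribution-freeness

One might ask for less than validity over all of $\mathcal S$: only a common limiting level, and only for well-behaved densities. For the median this is still too much.

**Theorem 4.3.** Let $\alpha=1/2$ and let $n$ run through the odd integers. Let $\phi_n$ be aligned statistics with values in $[0,1]$. Suppose that $E_F\phi_n\to\gamma$ whenever $F$ has a positive, infinitely differentiable, symmetric log-concave density.

Let $g(\cdot;\theta)$, $\theta\ge0$, be densities such that $f=g(\cdot;0)$ is positive, symmetric about $0$ and absolutely continuous, with finite Fisher information. Suppose that $(\sqrt{g(\cdot;\theta)}-\sqrt f)/\theta$ converges in $L^2$ as $\theta\downarrow0$. Then, for every $t\ge0$, under $\theta=t/\sqrt n$,
$$E\big[\phi_n(X_1,\dots,X_n)+\phi_n(-X_1,\dots,-X_n)\big]\to2\gamma.$$
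In particular, the local power of a two-sided test, meaning one invariant under reflection of the data, tends to its level $\gamma$.

**Proof.** Let $\mathcal H$ be the space of functions in $L^2(0,1)$ with integral zero. For $a\in\mathcal H$, form a word from $k$ positive and $k$ negative letters whose positions $U$ are independent, with densities proportional to $(1\pm a/(2\sqrt n))^2$ respectively. Append the fixed last letter, and let $\pi_n(a)$ be the expected value of $\phi_n$.

The Hellinger bound for product measures shows that the $\pi_n$ are uniformly Lipschitz on $\mathcal H$. It suffices to argue along a subsequence on which $\pi_n\to\pi$ pointwise.

On a finite-dimensional subspace $V\subset\mathcal H$, these experiments are locally asymptotically normal, with identity information matrix. In such a situation every pointwise limit of power functions is the power function of a test in the Gaussian shift experiment [15, Theorem 15.1]. Thus
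$$\pi(a)=E\psi(Y+a),\qquad a\in V,\tag{9}$$
where $Y$ is standard normal on $V$ and $0\le\psi\le1$.

The limit of $E\phi_n$ is also $\pi(a)$ for any two sequences of densities on $(0,1)$ that are differentiable in quadratic mean at the uniform density, at rate $n^{-1/2}$, with scores $e+a$ and $e-a$. To see this, first let $e,a\in\mathcal H$ be continuous on $[0,1]$. Replace the densities by $1+(e\pm a)/\sqrt n$, at a total variation cost $o(1)$. Then transform both samples by the distribution function of $1+e/\sqrt n$. The word is unchanged, and the densities become $1\pm a_n/\sqrt n$ with $a_n\to a$ uniformly. The general case follows by approximation and the Hellinger bound.

Now condition on $\hat\mu=b_n/\sqrt n$, where $b_n\to b$. The absolute values of the positive and the negative residuals form independent samples, with densities proportional to $g(\hat\mu\pm x;t/\sqrt n)$ on $x>0$.

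Let $\dot\ell$ be the score of the family. Since translation is continuous in $L^2$, these densities are differentiable in quadratic mean at $2f$. Their scores are $t\dot\ell(\pm x)\pm bf'(x)/f(x)$, up to additive constants. In the variable $u=2(1-F(x))$, the conditional expectation of $\phi_n$ therefore tends to $\pi(a)$, where $a$ is the centered version of
$$\tfrac t2\big(\dot\ell(x)-\dot\ell(-x)\big)+bf'(x)/f(x).\tag{10}$$
For the reflected sample the limit is $\pi(-a)$. By contiguity, $\sqrt n\hat\mu$ is tight. So it remains to prove that $\pi(a)+\pi(-a)=2\gamma$ on $\mathcal H$.

Put $\Pi(a)=E\pi(Za)$, where $Z$ is standard normal. Under a null density $f$, the variable $\sqrt n\hat\mu$ converges in distribution to $Z/(2f(0))$. By (8), $w'=-f'/(2f(0)f)$ and $\int_0^1w'=1$. Hence (10) with $t=0$ gives
$$E_F\phi_n\to\Pi(w'-1).$$

Let $w_0$ correspond to the standard normal density, and let $\zeta\in C_c^\infty(0,1)$. Since $w_0''<0$, the function $w_0+s\zeta$ is positive and concave for small $|s|$. Through (8), it defines a smooth symmetric log-concave density that is normal near zero and has shifted normal tails. Therefore
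$$\Pi(w_0'-1+s\zeta')=\gamma\quad\text{for small }|s|.$$

Apply (9) on the span of $w_0'-1$ and $\zeta'$. There $\Pi(a)$ is the integral of $\psi$ against the centered normal law with covariance $\mathrm{Id}+aa^{\mathsf T}$, so it is real-analytic in $a$. The last identity thus holds for all real $s$. The functions $\zeta'$ are dense in $\mathcal H$ and $\Pi$ is continuous, so $\Pi\equiv\gamma$.

In particular, for every $a\in\mathcal H$ and $\lambda>0$,
$$\int_0^\infty\big[\pi(za)+\pi(-za)-2\gamma\big]e^{-\lambda z^2}\,dz=0.$$
By uniqueness of the Laplace transform and continuity, the bracket vanishes. $\square$

### 4.3 Discussion

Our results do not contradict the indices computed in [12]. Those indices describe tests whose critical values are fitted to a nearby symmetric law, for instance by the bootstrap. What we have shown is that such fitting is indispensable for the median. With critical values valid over all of $\mathcal S$, no choice of kernel, weight or functional gives a positive exact slope against a distribution skewed to one side. By Lemma 3.2, the signed ranks of such a sample can also be produced, at almost no exponential cost, by a symmetric sample whose center was slightly misplaced.

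With these critical values, the trimming coefficients compare differently. Near $\alpha=1/2$ the best slope against any fixed skewed alternative with a bounded density and a unique median is close to zero. The untrimmed mean is the only choice with a positive slope against every asymmetric law that has a bounded density and a finite mean. Valid critical values for $T_n$ can be simulated from fair signs by using (2).

Some questions remain open. For $\alpha<1/2$ we have only the bounds $2I(v)$ and $2\bar J_\alpha$, not the exact optimum. The null laws used in Section 3 need not be unimodal, so those bounds do not apply when the null hypothesis is restricted to unimodal densities. Theorem 4.3 needs only small log-concave perturbations of the normal law, but we have proved it only for the median and odd $n$.
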